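# Pivots with Ties: A Short Proof That a Third Object Helps

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two objects are close in quality, users who compare them will mostly report a tie. Chierichetti, Kumar, Re, and Tomkins showed that, in the multinomial logit model with an indifference threshold, comparisons with a third object can reveal the better of the two with arbitrarily fewer samples than any algorithm based on direct comparisons.

We prove this theorem with two variance calculations, one for the algorithm and one for the lower bound. The proof uses no divergence between distributions, no exponential tail bound, and no case analysis. It also gives an explicit constant, removes a term from the hypothesis, and extends to determine the advantage of a pivot up to absolute constants.

**Keywords:** discrete choice, ties, sample complexity

## 1 Introduction

A platform that wants to know which of two products is better can ask its users. If the products differ by much less than users can notice, however, nearly every answer is a tie. Luce [7] observed that a third product can settle the matter, since one of the two may be noticeably better than it while the other is not.

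Chierichetti, Kumar, Re, and Tomkins [4] give a statistical form of this observation. Suppose that users notice utility differences larger than $\delta$, and that the base values of two objects differ by $c\delta$, where $0<c<1$. Their Theorem 8 states that, for large $\delta$, comparisons with a suitable *pivot* are more efficient than direct comparisons by any prescribed factor. We take this to be the main theorem of [4], and prove it in full as Theorem 1.

**Tracking an observer's belief.** Our proof rests on a single number $\gamma$, the largest increase of the logistic function over an interval of length $c\delta$. The pivot is placed so that each comparison yields a vote of bias exactly $\gamma$, and thus $O(\gamma^{-2})$ votes suffice. By Bayes' rule, an observer's belief about which object is better is also a logistic function, this time of the accumulated evidence. Hence the same $\gamma$ limits direct comparisons: a tie leaves the belief unchanged, and a rare decisive outcome moves it by at most $2\gamma$. Adding up the variances of these moves gives the lower bound. (See Section 4.)

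**How much can a pivot help?** To obtain a factor of $A$, the theorem in [4] requires $e^{(1-c)\delta}$ to exceed a constant times $A+12/c$. Our proof does not need the term $12/c$. In Section 5 we show that the resulting condition is optimal, in that the ratio of the two sample complexities is $\Theta(e^{(1-c)\delta})$. That section is not needed for Theorem 1.

## 2 Related work

**Choice with ties.** The $\delta$-MNL model is due to Lioukas [6]; on pairs, it is the model of Rao and Kupper [10]. The problem studied here, the location of the pivot, and the idea of counting outcomes against it all come from [4]. Bengs, Haddenhorst, and Hüllermeier [3] give lower bounds, in terms of KL-divergence, for a related dueling bandit problem with ties.

**Lower bounds for testing.** The text of [4] omits its proofs, and we know of no published proof of its Theorem 8, so we cannot offer a line-by-line comparison. The natural benchmark is the standard argument through Hellinger distance [2]; see [5, 9] for recent refinements. That argument bounds the success of a test by total variation distance, bounds this by Hellinger distance, and factors the Hellinger affinity over the samples. One must then estimate a difference of square roots of logistic probabilities against $\gamma$, uniformly in $c$ and $\delta$. We replace these steps with one sum of variances, in which $\gamma$ appears directly.

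Two quicker standard arguments do not cover the whole range of the theorem. Subadditivity of total variation loses a factor of order $1/\gamma$ when $c\delta$ is small, and Pinsker's inequality loses a factor of order $c\delta$ when $c\delta$ is large.

**Beliefs as martingales.** Following the log-likelihood ratio one sample at a time goes back to Wald [11]. The use of uncorrelated belief increments to measure learning is also classical, and we borrow it from the repeated games of Aumann and Maschler [1]; see also [8]. What we add is the observation that the bias of the pivot itself bounds these increments.

## 3 Preliminaries

**Comparisons with ties.** Let $\sigma(s)=1/(1+e^{-s})$, and note that $\sigma(-s)=1-\sigma(s)$. In a $\delta$-MNL, the utility of an object is its base value plus independent standard Gumbel noise, drawn afresh for each comparison. An object *beats* another if its utility is larger by more than $\delta>0$. If neither beats the other, the outcome is a *tie*. The difference of two noise terms has distribution function $\sigma$, so an object of base value $u$ beats one of base value $v$ with probability $\sigma(u-v-\delta)$.

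**The learning problem.** Two objects, labeled 1 and 2, have base values $x<y$ in an unknown order. An algorithm, possibly randomized, must name the better object with probability at least $2/3$ under each order. It may know $x$, $y$, and $\delta$. This only strengthens the lower bound, and our algorithm uses these values only to place the pivot, as in [4].

Let $\Psi_{\rm Pairs}$ be the least number of samples that suffices when each sample compares the two objects. Let $\Psi_{\rm Pivot}$ be the least number that suffices when we first choose the base value of a pivot, and each sample compares the pivot with a uniformly random object of the pair, whose label we see. Write

$$\Delta=y-x=c\delta,\qquad \epsilon=e^{\Delta-\delta}=e^{-(1-c)\delta},\qquad \gamma=\sigma(\Delta/2)-\sigma(-\Delta/2)\in(0,1).$$

For error probability $\rho$, the sample budget of the Pivot algorithm is defined in [4] as $4\ln(2/\rho)/\gamma^2$. Here $\rho=1/3$, so

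$$N_{\rm Pivot}=\frac{4\ln 6}{\gamma^2}.$$

**The logistic function.** We need two properties of $\sigma$. First, $e^{-s}\sigma(s)=1/(1+e^s)$ is at most 1 and decreasing, so

$$\sigma(s)\le e^s\qquad\text{and}\qquad \sigma(s+t)\le e^t\sigma(s)\quad\text{for }t\ge0. \tag{1}$$

Second, $\sigma'(s)=1/(2+e^s+e^{-s})$ is even and decreases with $|s|$. Among intervals of length at most $\Delta$, its integral is therefore largest on $[-\Delta/2,\Delta/2]$. That is,

$$|\sigma(s)-\sigma(s')|\le\gamma\qquad\text{whenever }|s-s'|\le\Delta. \tag{2}$$

## 4 Finding the better object of a pair

### 4.1 Algorithm

Give the pivot the base value $z=(x+y)/2-\delta$. For $c<1$, this makes it worse than both objects. Each sample casts a vote: for the sampled object if it beats the pivot, and for the other object otherwise. Output an object with the most votes.

**Lemma 1.** $\Psi_{\rm Pivot}\le 4/\gamma^2$.

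*Proof.* If the better object is sampled, the vote is correct with probability $\sigma(y-z-\delta)=\sigma(\Delta/2)$. If the worse one is sampled, the vote is correct with probability $1-\sigma(x-z-\delta)=\sigma(\Delta/2)$ as well.

Count a correct vote as $+1$ and an incorrect one as $-1$. The sum of $n$ independent votes has mean $n\gamma$ and variance at most $n$. By Chebyshev's inequality, it is nonpositive with probability at most $1/(n\gamma^2)$. So $n=\lceil 3/\gamma^2\rceil\le4/\gamma^2$ samples suffice. ∎

The same proof applies if each object is used in exactly half of the samples, as in the Pivot algorithm of [4], for any even $n\ge 3/\gamma^2$. It also applies to the pivot $(x+y)/2+\delta$, if we vote for the sampled object exactly when the pivot does not beat it.

### 4.2 Lower bound

**Lemma 2.** $\Psi_{\rm Pairs}\ge 1/(288\,\epsilon\gamma^2)$.

*Proof.* In a direct comparison, the better object wins with probability $p=\sigma(\Delta-\delta)$ and the worse one with probability $q=\sigma(-\Delta-\delta)$. By (1),

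$$q<p\le\epsilon\qquad\text{and}\qquad \ln(p/q)\le2\Delta.$$

Let a fair coin decide which object is better, and let $B_t$ be the conditional probability that it is object 1, given the first $t$ outcomes. A tie has the same probability under both orders, so Bayes' rule gives

$$B_t=\sigma\big(S_t\ln(p/q)\big),$$

where $S_t$ is the number of wins of object 1 minus the number of wins of object 2. A tie therefore leaves $B_t$ unchanged. Any other outcome shifts the argument of $\sigma$ by at most $2\Delta$, and so changes $B_t$ by at most $2\gamma$, by (2) applied twice. Such an outcome has probability $p+q\le2\epsilon$.

By the law of total expectation, $B_t-B_{t-1}$ has mean zero given the first $t-1$ outcomes. These increments are thus uncorrelated, and $B_0=1/2$, so

$$\mathbb E\big[(B_n-\tfrac12)^2\big]=\sum_{t=1}^n\mathbb E\big[(B_t-B_{t-1})^2\big]\le n\cdot2\epsilon\cdot(2\gamma)^2. \tag{3}$$

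Given $n$ outcomes, any guess is correct with probability at most $\max(B_n,1-B_n)=\frac12+|B_n-\frac12|$. Success with probability $2/3$ therefore requires $\mathbb E|B_n-\frac12|\ge\frac16$, and hence

$$\mathbb E\big[(B_n-\tfrac12)^2\big]\ge\tfrac1{36}. \tag{4}$$

Comparing (3) and (4) gives $n\ge1/(288\,\epsilon\gamma^2)$. ∎

The theorem now follows by substitution.

**Theorem 1 ([4, Theorem 8], with an explicit constant).** *Let $G=72\ln6$. If $A>1$, $0<c<1$, and*

$$\delta\ge\frac{4\ln2+\ln\big(G\cdot(A+12/c)\big)}{1-c},$$

*then*

$$\Psi_{\rm Pairs}\ge A\cdot N_{\rm Pivot}\ge A\cdot\Psi_{\rm Pivot}.$$

*The conclusion still holds if the term $12/c$ is deleted from the hypothesis.*

*Proof.* With or without that term, the hypothesis gives $1/\epsilon\ge16GA$. By Lemmas 2 and 1,

$$\Psi_{\rm Pairs}\ge\frac{16GA}{288\,\gamma^2}=A\cdot\frac{4\ln6}{\gamma^2}=A\cdot N_{\rm Pivot}\ge A\cdot\frac4{\gamma^2}\ge A\cdot\Psi_{\rm Pivot}.\qquad ∎$$

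## 5 The power of a pivot

In this section we show that both lemmas are tight. We exchange the roles of the two arguments, applying Chebyshev's inequality to direct comparisons and the belief argument to the pivot.

**Lemma 3.** *If $0<c<1$, then $\Psi_{\rm Pairs}\le7/(\epsilon\gamma^2)$.*

*Proof.* Output an object with the most wins, and let $p,q$ be as in Lemma 2. After $n$ samples, the lead of the better object has mean $n(p-q)$ and variance at most $n(p+q)$. Since $(e^\delta-1)(e^\Delta-1)\ge0$, we have

$$\frac pq=\frac{1+e^{\delta+\Delta}}{1+e^{\delta-\Delta}}\ge e^\Delta,\qquad\text{and so}\qquad\frac{p-q}{p+q}\ge2\sigma(\Delta)-1\ge\gamma.$$

Also, $p=\epsilon/(1+\epsilon)\ge\epsilon/2$ because $\epsilon<1$. By Chebyshev's inequality, the error probability is at most

$$\frac{p+q}{n(p-q)^2}\le\frac1{n(p+q)\gamma^2}\le\frac2{n\epsilon\gamma^2}.$$

So $n=\lceil6/(\epsilon\gamma^2)\rceil\le7/(\epsilon\gamma^2)$ samples suffice. ∎

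**Lemma 4.** $\Psi_{\rm Pivot}\ge1/(36\gamma^2)$.

*Proof.* Fix any pivot value $z$. Let a fair coin decide the order, and let $B_t$ be the conditional probability that object 1 is better, given the first $t$ samples. The sampled label is independent of the order. Given the label, the outcome is determined by the object's utility minus the pivot's. This difference has density $\sigma'(s-x+z)$ under one order and $\sigma'(s-y+z)$ under the other.

Since $|(\ln\sigma')'|=|1-2\sigma|\le1$, the two densities are within a factor $e^\Delta$ of each other, and so are the two probabilities of each outcome. Each sample thus shifts the log-odds $\sigma^{-1}(B_t)$ by at most $\Delta$, and by (2) it moves $B_t$ by at most $\gamma$. As in (3), we get $\mathbb E[(B_n-\frac12)^2]\le n\gamma^2$. Success with probability $2/3$ again requires (4), which proves the claim. ∎

Together, Lemmas 1–4 determine the advantage of a pivot.

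**Theorem 2.** *For all $\delta>0$ and $0<c<1$,*

$$\frac{e^{(1-c)\delta}}{1152}\le\frac{\Psi_{\rm Pairs}}{\Psi_{\rm Pivot}}\le252\,e^{(1-c)\delta}.$$

*Proof.* Lemmas 2 and 1 give the first inequality, and Lemmas 3 and 4 give the second. ∎

In particular, saving a factor of $A$ requires $(1-c)\delta\ge\ln A-\ln252$. Once the term $12/c$ is deleted, the hypothesis of Theorem 1 is therefore optimal up to the value of $G$.

## References

1. R. J. Aumann and M. Maschler, with R. E. Stearns. *Repeated Games with Incomplete Information*. MIT Press, 1995.
2. Z. Bar-Yossef. *The Complexity of Massive Data Set Computations*. PhD thesis, University of California, Berkeley, 2002.
3. V. Bengs, B. Haddenhorst, and E. Hüllermeier. Identifying Copeland winners in dueling bandits with indifferences. arXiv:2310.00750, 2023.
4. F. Chierichetti, R. Kumar, G. Re, and A. Tomkins. RUMs with ties: A discrete choice model allowing multiple winners.
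5. H. Kazemi, A. Pensia, and V. Jog. The sample complexity of distributed simple binary hypothesis testing under information constraints. arXiv:2506.13686, 2025.
6. S. Lioukas. Thresholds and transitivity in stochastic consumer choice: A multinomial logit analysis. *Management Science*, 30(1):110–122, 1984.
7. R. D. Luce. Semiorders and a theory of utility discrimination. *Econometrica*, 24(2):178–191, 1956.
8. A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. arXiv:1208.3164, 2012.
9. A. Pensia, V. Jog, and P.-L. Loh. The sample complexity of simple binary hypothesis testing. arXiv:2403.16981, 2024.
10. P. V. Rao and L. L. Kupper. Ties in paired-comparison experiments: A generalization of the Bradley–Terry model. *J. Amer. Statist. Assoc.*, 62(317):194–204, 1967.
11. A. Wald. Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 16(2):117–186, 1945.
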